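# An Exponential Gap Between Exact Linear and Conic Formulations for Facility Location with Concave Facility Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Location models with concave facility costs are usually solved either by branch-and-price on an exponentially large set-partitioning model or by compact conic integer programs. We study which compact formulations can attain the set-partitioning bound. The question leads to the polytope $\{x\ge0:\sum_{i\in S}x_i\le g(\sum_{i\in S}b_i)\ \forall S\}$, where $g$ is the cost function and $b_1,\dots,b_n>0$ are the retailers' attributes.

For the square-root cost of the joint location-inventory model, and for every fixed rational power in $(0,1)$, we show that this polytope is the projection of a second-order cone program of size polynomial in $n$. In contrast, for almost all $b$, the smallest linear program that projects onto it has size $2^{n/2}$, up to polynomial factors. For the square root, this also holds for explicit integer attributes. Hence second-order cone formulations of a polytope, and therefore semidefinite ones, can be exponentially smaller than all of its linear formulations. A logarithmic cost gives a second exponential gap, between exponential-cone and semidefinite formulations. The lower bounds concern exact formulations, and the polytopes have irrational vertices.

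**Key words:** Branch-and-Price; Conic Programming; Extended Formulations; Facility Location; Polymatroids

## 1 Introduction

In integrated supply chain design, the cost of a facility depends nonlinearly on the total demand mean, demand variance, or other attributes of the retailers it serves. The standard example is the joint location-inventory model of Shen et al. (2003), whose inventory costs are square roots of such totals.

Two exact approaches are widely used. The first introduces a variable for every facility and every set of retailers, and solves the resulting set-partitioning model by branch-and-price. Ni et al. (2021) extend this approach to arbitrary nondecreasing costs of several attributes, and most of their test classes need only small search trees. The second approach, due to Atamtürk et al. (2012), writes square-root costs as second-order cone constraints. This model is compact but has a weaker relaxation. It is strengthened with cuts from the exponential family of polymatroid inequalities (Atamtürk and Narayanan, 2008).

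Thus both approaches obtain their strength from an exponentially large linear object. We ask whether this is necessary. For square-root costs, it is necessary if the formulation must be linear, and unnecessary if second-order cones are allowed.

This answer also addresses a general question about linear and conic programming. Many polytopes are projections of polyhedra with far fewer facets (Yannakakis, 1991), and one may hope for further savings by projecting the feasible region of a conic program (Gouveia et al., 2013). Fawzi et al. (2015) ask for polytopes with a large, for example exponential, gap between their smallest linear and semidefinite formulations; see also Fawzi et al. (2022).

The largest earlier gap that we know of is due to Fawzi et al. (2016). Their trigonometric cyclic polytopes in dimension $2d$ have semidefinite formulations of size $O(d\log d)$ and need linear formulations of size $\Omega(d^2)$. Much larger gaps are known for other objects, such as Euclidean distance matrices (Shitov, 2019) and spectrahedra that are to be approximated by polyhedra (Braun et al., 2015). Those results do not supply a polytope with a small exact conic formulation.

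Our polytopes are polymatroids. They have small linear formulations when all attributes are equal (Goemans, 2015). For integer attributes, the threshold decomposition of Stobbe and Krause (2010) yields formulations of pseudopolynomial size. Rothvoß (2013) shows by counting that some matroid polytopes need exponentially large linear formulations. A recent preprint (arXiv:2612.35578) gives efficiently optimizable matroids with a nearly exponential bound.

We prove the following results for a cost function $g$ and $n$ retailers.

1. **Small conic formulations.** For $g(t)=t^\gamma$ with fixed rational $\gamma\in(0,1)$, the polytope has a second-order cone formulation of size polynomial in $n$, for all attributes. For the square root and attributes within a constant factor of one another, an explicit system with $O(n)$ cones and $O(n^2)$ linear inequalities suffices.
2. **Large linear formulations.** For the same costs and almost all attributes, the smallest linear formulation has size $2^{n/2}$, up to polynomial factors. For the square root, the attributes $b_i=2^{i-1}$ are an example.
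3. **Large semidefinite formulations.** For $g(t)=\log(1+t)$ and almost all attributes, semidefinite formulations need exponential size. Polynomially many linear and exponential constraints suffice.
4. **The location model.** For costs that are sums of such rational powers, a polynomial-size conic integer program has exactly the set-partitioning bound.

The lower bounds allow arbitrary real coefficients. They exploit the irrational coordinates of the polytopes and apply only to exact formulations. Exactness matters here because second-order cones have very efficient polyhedral approximations (Ben-Tal and Nemirovski, 2001).

Section 2 states the model and identifies the polytope. Section 3 gives the upper and lower bounds, Section 4 returns to the location model, and Section 5 concludes. All proofs are in Appendix A. The exponential gap itself needs only Sections A.2 and A.5.

## 2 Problem Description and Formulations

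Let $I=\{1,\dots,n\}$ be the retailers and $J$ the candidate facilities. Facility $j$ has a fixed cost $F_j\ge0$, and assigning retailer $i$ to it costs $t_{ij}$. For each $k=1,\dots,\kappa$, the facility has a nonnegative attribute vector $b_j^k$ and a cost coefficient $c_j^k\ge0$. We write $b(S)=\sum_{i\in S}b_i$.

Throughout, $g:[0,\infty)\to\mathbb R$ is continuous, nondecreasing and concave, with $g(0)=0$. The cost for facility $j$ to serve $S\subseteq I$ is

$$C_{j,S}=\mathbb 1_{S\ne\emptyset}F_j+\sum_{i\in S}t_{ij}+\sum_{k=1}^{\kappa}c_j^k\,g\big(b_j^k(S)\big).$$

Each retailer must be assigned to one facility. This is a separable concave case of the model of Ni et al. (2021). The *set-partitioning bound* is

$$z_{SP}=\min\Big\{\sum_{j,S}C_{j,S}X_{j,S}\ \Big|\ \sum_j\sum_{S\ni i}X_{j,S}=1\ \forall i,\quad \sum_SX_{j,S}=1\ \forall j,\quad X\ge0\Big\}.\tag{1}$$

Consider one attribute vector $b$. Retailers with $b_i=0$ do not affect its cost term, so we omit them from that term and assume $b>0$. Define

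$$P_g(b)=\{x\in\mathbb R^n_+\mid x(S)\le g(b(S))\ \ \forall S\subseteq I\}.$$

We call this the *pricing polytope*, since it consists of the nonnegative prices at which no set has negative reduced cost $g(b(S))-x(S)$.

For an ordering $\pi$ of $I$, let $\beta_i$ be the total attribute of the retailers that precede $i$. The *greedy vector* of $\pi$ has entries $x_i^\pi=g(\beta_i+b_i)-g(\beta_i)$. The set function $g(b(S))$ is nondecreasing and submodular, so two classical facts apply (Edmonds, 1970; Lovász, 1983).

**(E1)** $P_g(b)$ consists of the nonnegative vectors that lie below a convex combination of greedy vectors.

**(E2)** For $Y\in[0,1]^n$,
$$\hat g_b(Y):=\max_{x\in P_g(b)}Y^Tx=\int_0^1g\big(b(\{i:Y_i>\theta\})\big)\,d\theta .$$
In particular, the maximum of $x(S)$ over $P_g(b)$ is $g(b(S))$.

The following consequence is standard. Here $Y_j=(Y_{ij})_{i\in I}$.

**Proposition 1.** *The bound $z_{SP}$ equals*
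$$\min\Big\{\sum_j\Big(F_jX_j+\sum_it_{ij}Y_{ij}+\sum_kc_j^k\,\hat g_{b_j^k}(Y_j)\Big)\ \Big|\ \sum_jY_{ij}=1,\ \ 0\le Y_{ij}\le X_j\le1\Big\}.\tag{2}$$
*The equality persists if some $Y_{ij}$ in (2), and the corresponding sums $\sum_{S\ni i}X_{j,S}$ in (1), are fixed by branching.*

A *formulation* of a set $P$ is a system of constraints, possibly with additional variables, whose projection is exactly $P$. Coefficients may be any real numbers. Linear equations are allowed and are not counted, since they can be eliminated. We distinguish four types.

- A *linear* formulation uses linear inequalities. Its size is their number.
- A *second-order cone* (SOC) formulation may also require triples of affine functions to lie in $\{(u_0,u_1,u_2):u_0\ge\sqrt{u_1^2+u_2^2}\}$. Each such constraint adds one to the size. A constraint $p^2\le qr$ with $q,r\ge0$ has this form.
- An *exponential* formulation uses linear inequalities and constraints $e^p\le q$ with $p,q$ affine. Its size is their total number.
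- A *semidefinite* formulation is a linear matrix inequality. Its size is the order of the matrix.

An SOC formulation of size $s$ gives a semidefinite formulation of size at most $2s$.

## 3 The Pricing Polytope

Write $B=b(I)$, $b_{\min}=\min_ib_i$, $\rho=B/b_{\min}$ and $a^+=\max\{a,0\}$. If the attributes lie within a constant factor of one another, then $\rho=O(n)$.

### 3.1 An Explicit Conic Formulation

We begin with the square root. Although the polytope has one inequality for every subset, a coarse grid is enough to describe it exactly.

**Theorem 1.** *Let $g(t)=\sqrt t$. Choose $0<\delta\le b_{\min}/(4\sqrt B)$, and set $M=\lceil\sqrt B/\delta\rceil$ and $u_c=c\delta$. Then $P_g(b)$ is the projection onto $x$ of the system*
$$\begin{aligned}
&x\ge0,\qquad x(I)\le u_M,\\
&d_c^2+\sum_{i\in I}(2u_cx_i-b_i)^+\le u_c^2, &&c=1,\dots,M,\\
&d_c+d_{c+1}\ge\delta, &&c=1,\dots,M-1.
\end{aligned}\tag{3}$$
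*Hence $P_g(b)$ has an SOC formulation with $O(\rho)$ cones and $O(n\rho)$ linear inequalities. Its coefficients can be taken rational when $b$ is rational.*

Without the variables $d_c$, the second line would only impose the tangent approximations of the square root at the points $u_c^2$. The third line requires each two consecutive tangents to leave a certain amount of room. That amount is exactly what is needed to recover the curve between them.

### 3.2 General Costs and General Attributes

Theorem 1 extends in two directions. First, any concave cost can be handled with copies of its own three-dimensional cone
$$K_g=\{\theta(1,t,w)\mid\theta\ge0,\ 0\le t\le B,\ 0\le w\le g(t)\}.$$

**Theorem 2.** *For every $g$ as in Section 2, $P_g(b)$ has a formulation with $O(n\rho)$ linear inequalities and $O(n^2\rho)$ constraints of membership in $K_g$.*

Second, for power and logarithmic costs, the dependence on $\rho$ can be removed.

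**Theorem 3.** *Let $b>0$ be arbitrary.*

*(i) If $g(t)=t^\gamma$ with rational $\gamma\in(0,1)$, then $P_g(b)$ has an SOC formulation of size $O(n^9)$, where the constant depends only on $\gamma$.*

*(ii) If $g(t)=\log(1+t)$, then $P_g(b)$ has an exponential formulation of size $O(n^9)$.*

When the attributes differ by exponential factors, the grid of Theorem 1 is too large. The proof of Theorem 3 removes retailers in increasing order of attribute, and rounds the attribute accumulated so far at the scale of the next retailer. Each rounding error is then corrected exactly by one planar convex constraint. Theorems 2 and 3 are statements about size; we make no claim about the time needed to write down their equations.

### 3.3 Linear Formulations

Below, "almost all" refers to Lebesgue measure on the positive orthant.

**Theorem 4.** *Every linear formulation of $P_g(b)$ has size*

*(i) $\Omega(2^{n/2}/\sqrt n)$, for $g(t)=t^\gamma$ with any $\gamma\in(0,1)$ and almost all $b$;*

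*(ii) $\Omega(2^{n/2}/n)$, for $g(t)=\sqrt t$ and $b_i=2^{i-1}$;*

*(iii) $\Omega(2^{n/6}/\sqrt n)$, for $g(t)=\sqrt t$, $n=3m$, $b_i=2^m+2^{i-1}$ for $i\le m$, and $b_i=2^m$ for $i>m$.*

The optimal values of a small linear program are low-degree rational functions of few numbers. Any long list of them therefore satisfies a multilinear equation over $\mathbb Q$, which square roots of distinct primes never do. This way of counting dimensions is due to Shoup and Smolensky (1997). Lokam (2006) applies it to square roots of primes in the study of matrix rigidity.

In case (iii) we have $\rho\le 3n/2$. Theorems 1 and 4 thus give the main separation.

**Corollary 1.** *The $n$-dimensional polytopes in Theorem 4(iii) have SOC formulations with rational coefficients, $O(n)$ cones and $O(n^2)$ linear inequalities. They therefore have semidefinite formulations of size $O(n^2)$. All their linear formulations have size $2^{\Omega(n)}$.*

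The next result shows that the exponent $n/2$ is correct.

**Proposition 2.** *If a polytope is defined by $R$ linear inequalities and has an SOC formulation of size $s$, then it has a linear formulation of size $O(s\sqrt R)$. In particular, for $g(t)=t^\gamma$ with fixed rational $\gamma\in(0,1)$, every $P_g(b)$ has a linear formulation of size $O(n^92^{n/2})$.*

So second-order cones can save at most a factor $O(\sqrt R)$ on a polytope with $R$ facets. Pricing polytopes attain this saving up to a factor polylogarithmic in $R$.

### 3.4 Semidefinite Formulations

**Theorem 5.** *Let $g(t)=\log(1+t)$, or $g(t)=t^\gamma$ with irrational $\gamma\in(0,1)$. For almost all $b$, every semidefinite formulation of $P_g(b)$ has size $\Omega(2^{n/4})$.*

Together with Theorem 3(ii), this separates exponential from semidefinite formulations of polytopes. Together with Theorems 3(i) and 4(i), it classifies the power costs $t^\gamma$, $0<\gamma<1$. Polynomial-size SOC or semidefinite formulations exist for all $b$ if and only if $\gamma$ is rational. Polynomial-size linear formulations for all $b$ exist for no such $\gamma$.

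## 4 Implications for the Location Model

**Theorem 6.** *(i) Let $g(t)=t^\gamma$ with fixed rational $\gamma\in(0,1)$. The location model can be written as a mixed-binary SOC program of size $O(|J|\kappa n^9)$ whose only binary variables are $X_j$ and $Y_{ij}$. Its continuous relaxation has value $z_{SP}$, and the two bounds remain equal after branching on assignments. If $\gamma=1/2$ and the positive entries of each $b_j^k$ are within a constant factor of one another, then $O(|J|\kappa n)$ cones and $O(|J|\kappa n^2)$ linear inequalities suffice.*

*(ii) Consider two facilities without fixed costs. The first has facility cost $\sqrt{b(S)}$ with $b_i=2^{i-1}$, and the second has none. Suppose that a linear program has constraints independent of the assignment costs $t$, an objective that depends affinely on $t$, and optimal value $z_{SP}$ for all $t\ge0$. Then it has $\Omega(2^{n/2}/n)$ inequalities.*

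For the square root, the model obtained from (3) is explicit. Each term $\hat g_b(Y)$ in (2) is replaced by
$$\mu u_M+\sum_{c=1}^M\Big(u_c^2\alpha_c+\sum_ib_iw_{ic}+\frac{(\theta_{c-1}+\theta_c)^2}{4\alpha_c}-\delta\theta_c\Big),\tag{4}$$
where the new variables satisfy
$$Y_i\le\mu+\sum_c2u_cw_{ic},\qquad 0\le w_{ic}\le\alpha_c,\qquad \mu,\theta_c\ge0,\qquad\theta_0=\theta_M=0.$$
Each quotient is represented by one rotated cone. The result has the same bound as branch-and-price and requires neither column generation nor cut separation. We have not tested it computationally.

## 5 Conclusions

For square-root facility costs, an exponentially large model is unavoidable if the set-partitioning bound is to be reproduced by a linear program. A polynomial-size second-order cone program reproduces the same bound exactly. The underlying polytopes show that, for exact descriptions, second-order cones can be exponentially more efficient than linear inequalities. They also show that exponential constraints can be exponentially more efficient than linear matrix inequalities.

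Our arguments do not apply to polytopes with rational vertices, and in particular say nothing about 0/1 polytopes. We also leave open whether Theorem 2 holds without the dependence on $\rho$, and whether semidefinite formulations of a polytope can be exponentially smaller than its SOC formulations.

## Appendix A. Proofs

In Sections A.2 to A.7, both $i$ and $j$ denote retailers.

### A.1 Proof of Proposition 1

Given a solution of (1), put $Y_{ij}=\sum_{S\ni i}X_{j,S}$ and $X_j=\sum_{S\ne\emptyset}X_{j,S}$. This is feasible for (2). Each $\hat g_b$ is convex and equals $g(b(S))$ at the indicator vector of $S$, so the cost does not increase.

Conversely, given a solution of (2), let $X_{j,S}$ be the probability that $\{i:Y_{ij}>\theta\}=S$ when $\theta$ is uniform on $[0,1]$. Then $\sum_{S\ni i}X_{j,S}=Y_{ij}$, so this is feasible for (1). By (E2), the facility costs are unchanged. The fixed cost of $j$ becomes $F_j\max_iY_{ij}\le F_jX_j$.

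Both maps preserve the values $Y_{ij}$, which proves the statement about branching. □

### A.2 Proof of Theorem 1

*Every solution of (3) lies in the polytope.* Suppose that $r=x(S)>\sqrt{b(S)}$ for some $S$. Then $S\neq\emptyset$ and $u_1\le\sqrt{b_{\min}}<r\le u_M$. Hence $u_c\le r\le u_{c+1}$ for some $1\le c<M$. For $e\in\{c,c+1\}$, the second line of (3) gives
$$d_e^2\le u_e^2-\sum_{i\in S}(2u_ex_i-b_i)=u_e^2-2u_er+b(S)<(u_e-r)^2 .$$
Therefore $d_c+d_{c+1}<(r-u_c)+(u_{c+1}-r)=\delta$, contradicting the third line.

*Every point of the polytope extends to a solution of (3).* The projection of (3) is convex, and it is closed under decreasing coordinates within $\mathbb R_+^n$. By (E1), it suffices to treat a greedy vector $x$.

Number the retailers in the greedy order, and put $\tau_k=\sqrt{b_1+\dots+b_k}$ with $\tau_0=0$. Then $x(I)=\sqrt B\le u_M$, and
$$x_k=\tau_k-\tau_{k-1}=\frac{b_k}{\tau_k+\tau_{k-1}}\ge\frac{b_{\min}}{2\sqrt B}\ge2\delta .\tag{5}$$
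For every $u$,
$$2ux_k-b_k=(u-\tau_{k-1})^2-(u-\tau_k)^2 .$$
This quantity is positive exactly when $u>(\tau_{k-1}+\tau_k)/2$, which holds for an initial segment of the indices $k$. The positive terms therefore telescope:
$$\sum_k(2ux_k-b_k)^+=u^2-\min_{0\le k\le n}(u-\tau_k)^2 .$$

Set $d_c=\min_k|u_c-\tau_k|$. The second line of (3) then holds with equality. If one point $\tau_k$ is nearest to both $u_c$ and $u_{c+1}$, the triangle inequality gives $d_c+d_{c+1}\ge\delta$. Otherwise their nearest points are at least $2\delta$ apart by (5), so $d_c+\delta+d_{c+1}\ge2\delta$. In both cases the third line holds.

Finally, let $\delta$ be the largest admissible integer power of two, so that $M\le\lceil8\rho\rceil$. Each positive part is represented by one variable and two linear inequalities. □

### A.3 Proof of Theorem 2

We use the easy direction of the correspondence between formulations and slack factorizations (Yannakakis, 1991; Gouveia et al., 2013). Consider two kinds of functions of a set $S$ and an ordering $\pi$.

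An *elementary term* is a product $U(S)V(\pi)$ with $U,V\ge0$.

Let $h$ be a fixed concave function on $[0,\infty)$, and let $H$ be a convex subset of its hypograph. A *curved term* for $H$ has the form
$$U(S)V(\pi)\big[h(\sigma)+\lambda(T-\sigma)-w\big].$$
Here $U,V\ge0$. The point $\sigma$ and the supergradient $\lambda$ of $h$ at $\sigma$ depend only on $S$. The point $(T,w)\in H$ depends only on $\pi$.

Multiplying a term by the indicator of a condition on $S$ preserves its kind. We may therefore split the sets $S$ into classes, treat each class separately, and add the numbers of terms.

**Lemma 1.** *Suppose that $g(b(S))-x^\pi(S)$ is a sum of $p$ elementary terms and $q$ curved terms. Then $P_g(b)$ has a formulation with $p+2n$ linear inequalities and, for each curved term, one constraint of membership in $\{\theta(1,T,w):\theta\ge0,\ (T,w)\in H\}$. If $V\equiv1$ for that term, we may fix $\theta=1$.*

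*Proof.* In each elementary term, replace $V(\pi)$ by a nonnegative variable. In each curved term, replace $V(\pi)(1,T,w)$ by a variable point $(\theta,\bar T,\bar w)$ of the stated cone. That term becomes
$$U(S)\big[(h(\sigma)-\lambda\sigma)\theta+\lambda\bar T-\bar w\big],$$
which is linear in the variables and nonnegative.

For every $S$, require $g(b(S))-x'(S)$ to equal the resulting sum, and add $0\le x\le x'$. These constraints imply $x\in P_g(b)$. The system is convex, and every greedy vector is a feasible value of $x'$. By (E1), its projection is $P_g(b)$. □

We now prove the theorem. The slack $g(b(S))-x^\pi(S)$ vanishes for $S=\emptyset$. For $S\ne\emptyset$, put $\sigma=b(S)$ and fix the value $c=\lfloor\sigma/b_{\min}\rfloor\in[1,\rho]$. Let $\lambda^+\ge\lambda\ge\lambda^-$ be the right derivatives of $g$ at $cb_{\min}$, $\sigma$ and $(c+1)b_{\min}$, respectively.

Given $\pi$, define
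$$E=\{i:\beta_i+b_i\le cb_{\min}\},\qquad L=\{j:\beta_j\ge(c+1)b_{\min}\},\qquad W=I\setminus(E\cup L).$$
We have $|W|\le2$, since the middle one of three retailers in $W$ would have an attribute smaller than $b_{\min}$. With $Q=E\cup(S\cap W)$,
$$g(\sigma)-x^\pi(S)=\big[g(\sigma)+\lambda(b(Q)-\sigma)-x^\pi(Q)\big]+\sum_{j\in S\cap L}(\lambda b_j-x_j^\pi)+\sum_{i\in E\setminus S}(x_i^\pi-\lambda b_i).$$

Split the bracket according to the $O(n^2)$ possible values of $W$ and $S\cap W$. In each case $Q$ depends only on $\pi$, and $0\le x^\pi(Q)\le g(b(Q))$. This gives $O(n^2)$ curved terms whose cone is $K_g$.

For the remaining summands, write
$$\lambda b_j-x_j^\pi=(\lambda-\lambda^-)b_j+(\lambda^-b_j-x_j^\pi),\qquad x_i^\pi-\lambda b_i=(x_i^\pi-\lambda^+b_i)+(\lambda^+-\lambda)b_i .$$
By concavity, all four pieces are nonnegative when $j\in L$ and $i\in E$. Each depends on only one of $S$ and $\pi$, so they give $O(n)$ elementary terms. Summing over $c$ and applying Lemma 1 completes the proof. □

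### A.4 Proof of Theorem 3

Let $\omega=-g''$ on $(0,\infty)$. For both families of costs,
$$\omega>0,\qquad \omega(t)\text{ is nonincreasing},\qquad t^2\omega(t)\text{ is nondecreasing}.\tag{6}$$
Number the retailers so that $b_1\ge\dots\ge b_n$. Write $g_a(t)=g(a+t)$ and $z_m=\mathbb 1_{m\in S}$.

For $W\subseteq I$, let $\beta_j^W$ be the total attribute of the retailers of $W$ that precede $j$ in $\pi$. For a function $f$, define
$$\Delta_W[f]=f(b(S\cap W))-f(0)-\sum_{j\in S\cap W}\big(f(\beta_j^W+b_j)-f(\beta_j^W)\big).$$
This is linear in $f$ and vanishes when $|W|\le1$. The slack that we must decompose is $\Delta_I[g]$.

Let $\chi_{ij}=1$ if the earlier of $i,j$ in $\pi$ is outside $S$ and the later is in $S$, and let $\chi_{ij}=0$ otherwise. It is a sum of two elementary terms. Finally, put
$$G(t;p,q)=g(t+p)+g(t+q)-g(t)-g(t+p+q)=\int_0^p\!\!\int_0^q\omega(t+u+v)\,dv\,du\ \ge0 .$$

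**Step 1 removes one retailer.** Let $m\in W$ and $W'=W\setminus\{m\}$. We claim that
$$\Delta_W[g_a]=\Delta_{W'}[g_{a+z_mb_m}]+\sum_{j\in W'}\chi_{jm}G_j,\qquad G_j=G(a+\beta_j^{W'};b_j,b_m).\tag{7}$$
The number $G_j$ is the decrease in the increment of $j$ when its starting point moves to the right by $b_m$.

If $m\notin S$, only the increments of the retailers $j\in S$ that follow $m$ differ between $\Delta_W[g_a]$ and $\Delta_{W'}[g_a]$. This gives (7).

If $m\in S$, put $C=\beta_m^W$. Then
$$\Delta_W[g_a]-\Delta_{W'}[g_{a+b_m}]=g_a(b_m)-g_a(0)-g_a(C+b_m)+g_a(C)-\sum_{j\in S\cap W'\text{ before }m}G_j .$$
By telescoping, the first four terms on the right equal the sum of $G_j$ over all $j\in W'$ before $m$. This again gives (7).

**Step 2 moves away from the origin.** The slack is zero for $S=\emptyset$. Otherwise fix $\ell=\min S$, and remove the retailers $1,\dots,\ell$ in this order using (7). Each application has $a=0$, so its numbers $G_j$ depend only on $\pi$. We obtain $O(n^2)$ elementary terms plus
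$$\Delta_{W_n}[g_{b_\ell}],\qquad\text{where }W_m=\{\ell+1,\dots,m\}.$$
If $\ell\ge n-1$, this remainder is zero. Assume from now on that $\ell<n-1$.

**Step 3 removes the other retailers with rounding.** Let $\eta=1/(18n^3)$ and $s_n=0$. For $m=n-1,\dots,\ell+1$, put
$$r_m=s_{m+1}+z_{m+1}b_{m+1},$$
and let $s_m$ be $r_m$ rounded up to a multiple of $\eta b_m$. These numbers depend only on $S$.

Since $s_m\le s_{m+1}+2b_m$, induction gives $s_m\le2(n-m)b_m$. Thus $s_m$ takes $O(n^4)$ values. So does the pair $(r_m,s_m)$, which is determined by $s_{m+1}$ and $z_{m+1}$.

Define $h_m=g_{b_\ell+r_m}-g_{b_\ell+s_m}$. Remove the retailers $n,n-1,\dots$ by (7). After each removal, substitute $g_{b_\ell+r_m}=g_{b_\ell+s_m}+h_m$ and continue with the first summand. The result is
$$\Delta_{W_n}[g_{b_\ell}]=\sum_{\ell<j<m\le n}\chi_{jm}\,G\big(b_\ell+s_m+\beta_j^{W_{m-1}};b_j,b_m\big)+\sum_{m=\ell+1}^{n-1}\Delta_{W_m}[h_m].\tag{8}$$

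Put $\omega_0=\omega(3nb_\ell)$. All arguments of $g$ in the first sum are at most $3nb_\ell$, so each $G$ there is at least $\omega_0b_jb_m$. For a fixed value of $s_m$, the excess is a nonnegative function of $\pi$. The first sum is therefore a sum of $O(n^6)$ elementary terms plus $\omega_0Z$, where
$$Z=\sum_{\ell<i<j\le n}\chi_{ij}b_ib_j .$$

The second sum in (8) has fewer than $n$ summands, and $Z$ is itself a sum of $O(n^2)$ elementary terms. It remains to decompose, for each $m$,
$$\Delta_{W_m}[h_m]+\frac{\omega_0}{n}Z.\tag{9}$$

**Step 4 corrects one rounding error.** Let $A=S\cap W_m$. Fix the values of $(r_m,s_m)$ and of $k=|A|$, so that $h=h_m$ is a fixed function. For $t\ge0$,
$$h'(t)=\int_{r_m}^{s_m}\omega(b_\ell+t+u)\,du .$$
By (6), $h$ is concave and $\omega(b_\ell)\le9n^2\omega_0$. Hence
$$0\le h'\le 9n^2\omega_0\,\eta b_m=\frac{\omega_0b_m}{2n}=:\Lambda .$$

Let $Q$ consist of the first $k$ retailers of $W_m$ in $\pi$. Put
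$$\sigma=b(A),\qquad\lambda=h'(\sigma),\qquad T=b(Q),\qquad y_j=h(\beta_j^{W_m}+b_j)-h(\beta_j^{W_m}).$$
Then $0\le\lambda\le\Lambda$ and $0\le y_j\le\Lambda b_j$. Using $y(Q)=h(T)-h(0)$ and $\sigma-T=b(A\setminus Q)-b(Q\setminus A)$, we get
$$\begin{aligned}
\Delta_{W_m}[h]+\Lambda\,b(A\triangle Q)={}&\big[h(\sigma)+\lambda(T-\sigma)-h(T)\big]\\
&+\sum_{j\in A\setminus Q}\big[\lambda b_j+(\Lambda b_j-y_j)\big]+\sum_{i\in Q\setminus A}\big[y_i+(\Lambda-\lambda)b_i\big].
\end{aligned}\tag{10}$$
The right side consists of one curved term with $V\equiv1$ and $O(n)$ elementary terms.

Expression (9) minus the left side of (10) equals $\omega_0/n$ times
$$Z-\frac{b_m}2\,b(A\triangle Q)=\Big(Z-\frac{b_m}2Z'\Big)+\frac{b_m}2\big(Z'-b(A\triangle Q)\big),\qquad Z'=\sum_{i\in Q\setminus A}\ \sum_{j\in A\setminus Q}(b_i+b_j).$$
We treat the two parts in turn.

If $i\in Q$ and $j\in W_m\setminus Q$, then $i$ precedes $j$ and $b_ib_j\ge b_m(b_i+b_j)/2$. So $Z-b_mZ'/2$ is a sum, over ordered pairs $(i,j)$, of $\mathbb 1_{i\notin S,\,j\in S}$ times a nonnegative function of $\pi$.

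Next, $|A|=|Q|$ implies $|A\setminus Q|=|Q\setminus A|$. Summing over ordered pairs of distinct retailers, we obtain
$$Z'-b(A\triangle Q)=\sum_{i\ne i'\in Q\setminus A}b_i+\sum_{j\ne j'\in A\setminus Q}b_j .$$
Both parts are thus sums of $O(n^2)$ elementary terms. This completes the decomposition of (9).

**Step 5 counts the terms and represents the curves.** There are $O(n^7)$ choices of $\ell$, $m$, $(r_m,s_m)$ and $k$. By Lemma 1, $P_g(b)$ has a formulation with $O(n^9)$ linear inequalities and $O(n^7)$ constraints
$$T\ge0,\qquad w\le g(T+a)-g(T+a+\epsilon),$$
with constants $a>0$ and $\epsilon\ge0$. The constraint is linear if $\epsilon=0$, so assume $\epsilon>0$.

For $g(t)=t^\gamma$, substitute $u=(T+a)/\epsilon$ and $v=w/\epsilon^\gamma$. Apart from $T\ge0$, the constraint becomes
$$u\ge0,\qquad v\le u^\gamma-(u+1)^\gamma .$$
This defines a closed convex subset of the plane that depends only on $\gamma$, and it is semialgebraic when $\gamma$ is rational. Scheiderer (2021) proves that every closed convex semialgebraic subset of the plane has an SOC formulation. This gives (i). For $\gamma=1/2$ that theorem is not needed, since one can use
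$$p^2\le u,\qquad q^2\le u+1,\qquad 1\le(-v)(p+q),\qquad -v\ge0,\qquad p+q\ge0 .$$

For $g(t)=\log(1+t)$, put $u=(1+T+a)/\epsilon$. The constraint becomes $e^w+1/(u+1)\le1$. This is the projection of
$$e^w\le1-p,\qquad e^{-q}\le p,\qquad e^q\le u+1,$$
which gives (ii). □

### A.5 Proof of Theorem 4

Call real numbers $v_1,\dots,v_N$ *multilinearly independent* if the $2^N$ products $\prod_{k\in T}v_k$, $T\subseteq\{1,\dots,N\}$, are linearly independent over $\mathbb Q$.

**Lemma 2.** *Consider a linear program with real coefficients, $s$ inequalities and a fixed feasible region, whose objective depends affinely on a parameter in $\mathbb R^r$. Suppose that its optimal values at $N\ge2$ rational parameter vectors are finite and multilinearly independent. Then*
$$N\le(s+1)(s+r+1)\log_2\big(N(s+1)+1\big).$$
*In particular, $s+r+1=\Omega(\sqrt{N/\log N})$.*

*Proof.* Eliminate the equations. Then restrict the feasible region to the orthogonal complement of its lineality space, which changes no finite optimal value. We obtain a pointed polyhedron with $s$ inequalities in at most $s$ variables. Collect all coefficients of its constraints and of the parametrized objective, including constant terms, in a vector $\xi\in\mathbb R^D$. Then $D\le(s+1)(s+r+1)$.

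Each optimal value $v_k$ is attained at a vertex. The parameter vector is rational, so Cramer's rule gives $v_k=p_k(\xi)/q_k(\xi)$ with $q_k(\xi)\ne0$. Here $p_k$ and $q_k$ are polynomials in $D$ variables with rational coefficients and degree at most $s+1$.

Consider the $2^N$ polynomials
$$\prod_{k\in T}p_k\prod_{k\notin T}q_k,\qquad T\subseteq\{1,\dots,N\}.$$
They are linearly independent over $\mathbb Q$. Indeed, a dependence could be evaluated at $\xi$ and divided by $\prod_kq_k(\xi)$, giving a dependence among the products of the $v_k$.

These polynomials have degree at most $N(s+1)$, so they lie in a space of dimension at most $(N(s+1)+1)^D$. Taking logarithms gives the inequality. For the last statement, either $s>N$ or the logarithm is $O(\log N)$. □

**Lemma 3.** *For almost all $b>0$, the $2^n-1$ numbers $g(b(S))$, $S\ne\emptyset$, are*

*(a) multilinearly independent, if $g(t)=t^\gamma$ with $\gamma\in(0,1)$;*

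*(b) algebraically independent over $\mathbb Q$, if in addition $\gamma$ is irrational, or if $g(t)=\log(1+t)$.*

*Proof.* Let $R$ be a nonzero rational polynomial in $2^n-1$ variables, multilinear in case (a). The function $b\mapsto R((g(b(S)))_S)$ is real analytic on the positive orthant. If it is not identically zero, its zero set has measure zero. There are countably many $R$, so it suffices to rule out that the function vanishes identically. Suppose that it does.

Restrict it to a ray $b=p+\tau q$, $\tau>0$, with $p,q>0$. As a function of complex $\tau$, the term $g(b(S))$ has one finite branch point. This point is $-p(S)/q(S)$ for a power and $-(1+p(S))/q(S)$ for the logarithm. These are distinct rational functions of $(p,q)$ for distinct $S$, so we can choose $p,q$ to make all the branch points distinct.

Continue the identity analytically along a loop based at $\tau=1$ that winds $k_S$ times around the branch point of $S$. The integers $k_S$ can be prescribed independently. The continuation multiplies $b(S)^\gamma$ by $e^{2\pi\mathrm i\gamma k_S}$, or adds $2\pi\mathrm ik_S$ to the logarithm.

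Hence $R$ vanishes on a Cartesian product of subsets of $\mathbb C$. Each factor has at least two elements in case (a) and infinitely many in case (b). In either case $R=0$, a contradiction. □

Now take a linear formulation of $P_g(b)$, and maximize a linear function of $x$ whose coefficient vector is the parameter. Thus $r=n$. At the indicator vector of $S$, the optimal value is $g(b(S))$ by (E2). We apply Lemma 2 in each case.

(i) Lemma 3(a) gives $N=2^n-1$.

(ii) The sums $b(S)$ include all primes below $2^n$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). So the square roots of these primes are multilinearly independent. The prime number theorem gives $N=\Theta(2^n/n)$.

(iii) Let $m\le k\le2m$ and $0\le a<2^m$ be integers. Choose among the first $m$ retailers according to the binary digits of $a$. Add retailers from the other $2m$ until $k$ have been chosen. The resulting set has $b(S)=k2^m+a$. Thus the sums include all primes in $[m2^m,2m2^m]$, of which there are $N=\Theta(2^m)$.

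In each case, Lemma 2 gives the stated bound. □

### A.6 Proof of Proposition 2

We first record a standard form of conic duality. Write an SOC formulation of a nonempty set $P$ as $\mathcal A(x,y)\in K$. Here $\mathcal A$ is affine, $(x,y)$ ranges over an affine space, and $K$ is a product of half-lines and three-dimensional second-order cones.

Replace $K$ by its smallest face that contains the image of the feasible region. Each factor is then kept, reduced to a ray, or reduced to the origin. After adding equations, we have a formulation of the same kind, of no larger size, with a strictly feasible point. The new $K$ is self-dual, so conic duality gives the following.

**(D)** An inequality $Y^Tx\le v$ is valid for $P$ if and only if, for some $u\in K$, the function $v-Y^Tx-\langle u,\mathcal A(x,y)\rangle$ is a nonnegative constant on the affine space.

Choose such a multiplier $u$ for each of the $R$ defining inequalities. Consider one second-order cone factor. The component of each multiplier in this factor is a nonnegative combination of at most two vectors $(1,\cos\phi,\sin\phi)$. Collect these vectors, and add three more with equally spaced angles. Replace the factor by the polyhedral cone of points having nonnegative inner product with all the collected vectors.

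Doing this for every second-order cone factor enlarges the feasible region. The chosen multipliers still certify all $R$ inequalities, so the projection is still $P$.

Each new cone is, up to a reflection, the cone over the polar of a polygon inscribed in a circle. This polygon has at most $2R+3$ vertices and contains the origin in its interior. Kwan et al. (2022) prove that every $N$-gon inscribed in a circle has a linear formulation of size at most $24\sqrt N$.

The minimum size of a linear formulation is the nonnegative rank of the slack matrix (Yannakakis, 1991), so it is unchanged by polarity. Passing to the cone adds at most one inequality. Each factor therefore costs $O(\sqrt R)$ inequalities.

The last statement follows from Theorem 3(i) with $R\le2^n+n$. □

### A.7 Proof of Theorem 5

We count transcendence degree, as Fiorini et al. (2012) and Gouveia et al. (2015) do for generic polytopes. Choose $b$ as in Lemma 3(b), and take a semidefinite formulation of size $s$. After eliminating equations, $P_g(b)$ is an affine image of
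$$\Big\{y\in\mathbb R^p\ \Big|\ A_0+\sum_ky_kA_k\succeq0\Big\}.$$
A direction $y$ with $\sum_ky_kA_k=0$ does not move the image, because $P_g(b)$ is bounded. We may therefore assume $p\le s^2$. The matrices and the affine map are then described by a vector $\xi$ of at most $(s^2+1)(s^2+n)$ real numbers.

Each number $g(b(S))=\max x(S)$ is defined by a first-order formula over the reals with coefficients in $\mathbb Q(\xi)$. By the Tarski–Seidenberg theorem, it is algebraic over $\mathbb Q(\xi)$. These $2^n-1$ numbers are algebraically independent, so
$$2^n-1\le(s^2+1)(s^2+n).$$
Hence $s=\Omega(2^{n/4})$. □

### A.8 Proof of Theorem 6

(i) The inequality $v\ge\hat g_b(Y)$ says that $Y^Tx\le v$ is valid for $P_g(b)$. By (D), an SOC formulation of $P_g(b)$ of size $s$ gives an SOC formulation of this condition on $(Y,v)$ of size at most $s+1$, with no more cones.

Insert these formulations in (2), using Theorem 3(i) or Theorem 1. For binary $X$ and $Y$, (E2) shows that the objective is the true cost. The statements about the relaxation follow from Proposition 1.

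To obtain (4), represent the positive parts in (3) by variables $p_{ic}\ge0$ with $p_{ic}\ge2u_cx_i-b_i$, and maximize $Y^Tx$. Use the multiplier $\mu$ for $x(I)\le u_M$ and the multipliers $\alpha_c$ for the quadratic constraints. Use $w_{ic}$ for $p_{ic}\ge2u_cx_i-b_i$ and $\theta_c$ for $d_c+d_{c+1}\ge\delta$. Maximizing the Lagrangian over $x\ge0$, $p\ge0$ and $d$ gives (4) and its constraints. The point $x=0$, $p=0$, $d_c=\delta/2$ is feasible and satisfies all nonlinear constraints strictly. So the dual optimum is attained and equals $\hat g_b(Y)$.

(ii) Given $S$, set $t_{i1}=0$ for all $i$. Set $t_{i2}=2^n$ for $i\in S$ and $t_{i2}=0$ otherwise. By Proposition 1 and (E2),
$$z_{SP}=\min_{A\subseteq I}\Big\{\sqrt{b(A)}+2^n|S\setminus A|\Big\}=\sqrt{b(S)} .$$
Thus the optimal values of the linear program at rational parameter vectors include the square roots of all primes below $2^n$. Lemma 2 with $r=2n$ gives the bound. □
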